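# How much confounding can parallel trends absorb? Sharp limits for dynamic treatment regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing among dynamic treatment regimes requires evaluating many regimes in one population. The parallel trends g-formula does this despite unmeasured confounding, provided that trends are parallel for each regime compared. We ask how much confounding the assumption allows when it is made for all regimes. The answer depends on the scale. On the logit, probit and complementary log-log scales, a treatment decision must be unconfounded whenever the next decision affects the outcome in two covariate strata. Only the additive and shifted logarithmic scales escape equality constraints of this kind. For those scales we give the complete testable implications for bounded outcomes. We then bound total confounding, defined as the sum over time of the between-treatment-group variance in the mean pre-treatment outcome. Over $\tau$ periods this observable quantity can approach $\tau/4$. Under additive parallel trends it is at most $1/2$, and under multiplicative parallel trends it is at most $2\log\tau+3$. The constants $1/2$ and $2$ are sharp. No latent variable model or restriction on pre-trends is used.

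## 1 Introduction

A dynamic regime assigns treatment according to a unit's evolving covariates. Regimes are usually evaluated under sequential exchangeability (Robins, 1986). Renson et al. (2023) showed that a parallel trends assumption can be used instead, and called the resulting functional the parallel trends g-formula. Shahn et al. (2022) obtained related results for structural nested models. Later work developed efficient estimators (Illenberger et al., 2024) and marginal structural nested models (Dukes et al., 2026).

The assumption is specific to a regime, so ranking all regimes by this formula requires it for all of them. This holds in the simulation model of Renson et al. (2023), and Shahn et al. (2022) assume it when estimating optimal regimes. Both papers warn that it restricts effect heterogeneity. Other work studies what parallel trends implies for selection mechanisms and causal diagrams (Ghanem et al., 2022; Marx et al., 2022; Renson et al., 2025). These results mainly concern unobserved features of the data generating process.

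Less is known about the observed data. With a single treatment time, parallel trends can imply an impossible probability (Athey and Imbens, 2006), which Roth and Sant'Anna (2023) use to test a distributional version of the assumption. A common response is to assume parallel trends after a link transformation (Wooldridge, 2023). Under exchangeability, Wang et al. (2023) study the constraints that binary outcomes place on structural nested models. To our knowledge, the observed distributions compatible with parallel trends for all dynamic regimes have not been described on any scale.

This paper describes them and determines how much confounding they can exhibit. Sections 2 and 3 give the notation and the identifying formula. Section 4 finds the scales on which the assumption can hold without equality constraints, and gives all testable implications on those scales. Section 5 gives sharp bounds on total confounding. Section 6 considers unbounded outcomes and an alternative assumption that is never refuted. Section 7 discusses limitations.

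## 2 Preliminaries

### 2.1 Data

At times $t=0,\dots,\tau$ we observe, in order, a finite-valued covariate $W_t$, a binary treatment $A_t$, and an outcome $Y_t\in[0,1]$. All units share the same $A_0$. Overbars denote histories, and $H_k=(\overline W_k,\overline A_{k-1})$ for $k=1,\dots,\tau$. The observed distribution is $P$.

The *design* is the finite tree of possible histories. At a history $h$, one or both treatments are available, so irreversible discontinuation is included. If both are available, $h$ is a *decision point*. A *node* is a history $h$, or a pair $(h,a)$ with $a$ available. Conditioning on a node at time $k$ means conditioning on $H_k=h$, or on $H_k=h$ and $A_k=a$. Write $a'=1-a$ and

$$\pi(a\mid h)=\Pr(A_k=a\mid h),\qquad m(h,a)=E(Y_{k-1}\mid h,a),\qquad m(h)=E(Y_{k-1}\mid h).$$

Thus $m(h,1)-m(h,0)$ compares the two treatment groups just before they are treated differently.

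A regime $g$ assigns an available treatment to each history. It is *consistent* with a node if it assigns the treatments recorded in that node. Potential covariates $W_{t+1}(\overline a_t)$ take values allowed by the design, and potential outcomes $Y_t(\overline a_t)$ lie in $[0,1]$. The outcome $Y_t(g)$ is obtained from these by recursive substitution. No other logical relations among the variables are imposed.

### 2.2 Motivating example

Renson et al. (2023) estimate mortality had U.S. stay-at-home orders been maintained. Consider four regimes that keep an order in week 1. In week 2 they lift it never, always, only if cases are falling, or only if cases are not falling.

Whatever happens to cases in a given state, the last two regimes produce the same pair of week 2 outcomes as the first two, in some order. The four means therefore satisfy a linear identity in every subpopulation. Parallel trends assumptions for different dynamic regimes can thus contradict one another.

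## 3 Identification

A *scale* is a real analytic function $\ell$ on $(0,1)$ with $\ell'>0$. It is extended to $[0,1]$ by its limits, which may be infinite.

**Assumption 1** (SUTVA). The observed outcomes and covariates equal their potential values under the observed treatments.

**Assumption 2** (Positivity). Every node has positive probability. At every node $(h,a)$ of time $k$, both $m(h,a)$ and $E(Y_k\mid h,a)$ lie in $(0,1)$.

**Assumption 3** (Parallel trends for $g$ on scale $\ell$). For $1\le k\le t\le\tau$ and every history $h$ at time $k$ consistent with $g$, the quantity

$$\ell[E\{Y_t(g)\mid h,a\}]-\ell[E\{Y_{t-1}(g)\mid h,a\}]$$

is finite and is the same for each available $a$.

In words, units that follow $g$ at time $k$ and units that depart from it would have had the same trends under $g$. For $\ell(y)=y$ this is Assumption 6 of Renson et al. (2023). Assumptions 1 and 2 are maintained throughout.

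By summing over $t$, Assumption 3 is equivalent to requiring, at each decision point consistent with $g$ and for all $t\ge k$,

$$E\{Y_t(g)\mid h,a'\}=T_{h,a}\big[E\{Y_t(g)\mid h,a\}\big],\tag{1}$$

where

$$T_{h,a}(y)=\ell^{-1}\big[\ell(y)+\ell\{m(h,a')\}-\ell\{m(h,a)\}\big].$$

In particular, the decision at $h$ is unconfounded in mean exactly when $m(h,1)=m(h,0)$.

For $h$ at time $k$ and $a=g(h)$, define recursively

$$\begin{aligned}
v_k^g(h,a)&=E(Y_k\mid h,a),\\
v_t^g(h,a)&=E\{v_t^g(H_{k+1})\mid h,a\}, && t>k,\\
v_t^g(h)&=\pi(a\mid h)\,v_t^g(h,a)+\pi(a'\mid h)\,T_{h,a}\{v_t^g(h,a)\}, && t\ge k.
\end{aligned}\tag{2}$$

The last term is omitted if $a'$ is unavailable.

**Lemma 1** (Identification). *Under Assumption 3, $v_t^g(\nu)=E\{Y_t(g)\mid\nu\}$ at every node $\nu$ consistent with $g$.*

This follows by backward induction: the three lines of (2) use SUTVA, iterated expectation and (1), respectively. It is the argument of Renson et al. (2023) with a scale inserted. For $\ell(y)=y$, their g-formula is $E\{v_t^g(H_1)\}$.

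## 4 Testable implications

Call $P$ *compatible* with a set of regimes if some joint distribution of observed and potential variables has margin $P$ and satisfies Assumptions 1–3 for every regime in the set. Without qualification, "compatible" refers to the set of all regimes.

If $\ell$ maps onto the real line, as the logit does, every $P$ is compatible with any single regime. Every $P$ is also compatible with all static regimes at once (Appendix A). Dynamic regimes behave differently.

### 4.1 Possible scales

Call $(h,a)$ a *fork* if $h$ is a decision point and two histories $h_1,h_2$ immediately following $(h,a)$ are decision points. If $h$ is at time $k$, the difference-in-differences contrast at $h_i$ is

$$\mathrm{DID}(h_i)=\Delta_{i1}-\Delta_{i0},\qquad \Delta_{ij}=\ell\{E(Y_{k+1}\mid h_i,j)\}-\ell\{m(h_i,j)\}.$$

**Theorem 1** (Possible scales).

*(a) Suppose $(\ell^{-1})'$ is strictly log-concave or strictly log-convex. This includes the logit, probit and complementary log-log scales. Every compatible $P$ satisfies, at every fork,*

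$$\{m(h,1)-m(h,0)\}\,\mathrm{DID}(h_1)\,\mathrm{DID}(h_2)=0.$$

*(b) Suppose outcomes are binary and the design has a fork. The set of compatible distributions has nonempty interior if and only if*

$$\ell(y)=y\qquad\text{or}\qquad\ell(y)=\log(y+\delta)\ \text{ for some }\delta\ge0,\tag{3}$$

*up to an affine transformation of $\ell$ and the relabeling $Y\mapsto1-Y$.*

In words, on the logit scale an effect of treatment in two strata rules out confounding of the preceding decision.

The proof is in Appendix B. For intuition, suppose the four regimes of Section 2.2 have risks $0.1, 0.5, 0.3, 0.3$ among units that kept the order in week 1. Suppose the other units had three times the odds of the outcome beforehand. Logit parallel trends assigns them risks $0.25, 0.75, 0.5625, 0.5625$. This is impossible, because the first two must have the same sum as the last two.

Part (b) is related to the special role of the identity and log links in collapsibility (Gail et al., 1984). Its proof ends in a classical functional equation (Aczél, 1966).

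### 4.2 Complete characterization

On the scales (3), the map in (1) is affine:

$$T_{h,a}(y)=m(h,a')+\beta(h,a)\{y-m(h,a)\}.\tag{4}$$

Here $\beta=1$ on the additive scale, and $\beta=\{m(h,a')+\delta\}/\{m(h,a)+\delta\}$ otherwise. We use (4) for all real $y$. Put $\gamma(h,a)=\pi(a\mid h)+\pi(a'\mid h)\beta(h,a)$, with $\gamma=1$ if $a'$ is unavailable. The last line of (2) becomes $v_t^g(h)=M_{h,a}\{v_t^g(h,a)\}$, where

$$M_{h,a}(y)=m(h)+\gamma(h,a)\{y-m(h,a)\}.$$

Let $L_t(\nu)$ and $U_t(\nu)$ be the minimum and maximum of $v_t^g(\nu)$ over regimes consistent with $\nu$. They are computed by dynamic programming:

$$U_k(h,a)=E(Y_k\mid h,a),\qquad U_t(h,a)=E\{U_t(H_{k+1})\mid h,a\}\quad(t>k),$$

$$U_t(h)=\max_a M_{h,a}\{U_t(h,a)\},$$

and likewise for $L_t$ with minima.

One further recursion is needed. Set $S(h,a)=0$ at time $\tau$, and otherwise $S(h,a)=E\{S(H_{k+1})\mid h,a\}$. Set

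$$S(h)=\max\Big[\max_{k\le t\le\tau}\{U_t(h)-L_t(h)\},\ \max_a\gamma(h,a)S(h,a)\Big].$$

**Theorem 2** (All testable implications). *On a scale in (3), $P$ is compatible if and only if, for every decision point $h$ at time $k$, both values of $a$, and all $t\ge k$,*

$$T_{h,a}\{L_t(h,a)\}\ge0,\qquad T_{h,a}\{U_t(h,a)\}\le1,\tag{5}$$

$$\beta(h,a)\,S(h,a)\le1.\tag{6}$$

*Condition (5) is equivalent to compatibility with each regime separately. On the additive scale, (5) implies (6).*

The proof is in Appendix C. To interpret (6), suppose that changing treatment within a covariate stratum changes a mean outcome by $e$. That stratum must then have probability at least $|e|$. Condition (6) says that the probabilities required among departing units sum to at most one.

On the log scale, (6) can fail even though (5) holds. Take $\delta=0$ and $\tau=3$. Let $A_1,W_2,A_2,A_3$ be independent fair coins, with no other covariates. Given these, let $Y_0,\dots,Y_3$ have respective means

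$$0.5-0.25A_1,\qquad 0.1,\qquad 0.1+0.6A_2(1-W_2),\qquad 0.1+0.6A_2W_2.$$

The maps $T$ at times 2 and 3 are the identity. At time 1, every $v_t^g(h,a)$ lies in $[0.1,0.4]$ and is either halved or doubled, so (5) holds. But $\beta(h,1)S(h,1)=2\times0.6>1$. Each regime is compatible with these data, while the collection is not.

## 5 Total confounding

Define

$$B=\sum_{k=1}^{\tau}E\big[\operatorname{Var}\{m(H_k,A_k)\mid H_k\}\big].$$

At a decision point, the conditional variance is $\pi(0\mid h)\pi(1\mid h)\{m(h,1)-m(h,0)\}^2$. Under additive parallel trends, $m(h,1)-m(h,0)$ is exactly the confounding bias at $h$, for every later outcome and every regime. We therefore call $B$ the *total confounding*. Without assumptions, $B$ can approach $\tau/4$: let $Y_{k-1}$ nearly determine a fair treatment $A_k$.

**Theorem 3** (Sharp bounds). *Let $P$ be compatible.*

*(a) If $\ell(y)=y$, then $B\le 1/2$.*

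*(b) If $\ell(y)=\log(y+\delta)$ with $\delta>0$, and $\Lambda=\log(1+1/\delta)$, then*

$$B\le2(1+\delta)^2(1-\delta\Lambda)\{(1+\delta)\Lambda-1\}.$$

*(c) If $\ell(y)=\log y$, then $B\le2\log\tau+3$.*

*The bounds in (a) and (b) equal the suprema of $B$ over horizons, designs and compatible distributions. In (c), the supremum at horizon $\tau$ is $\{2+o(1)\}\log\tau$ as $\tau\to\infty$. Binary outcomes suffice for sharpness.*

In words, on every scale in (3), average confounding per period must tend to zero as follow-up lengthens.

Appendix D gives the proof. The idea for (a) is as follows. The interval $[L_\tau,U_\tau]$ contains the mean final outcomes that remain attainable. Learning a unit's treatment shifts this interval by the mean-zero amount $m(h,a)-m(h)$. The interval then shrinks, because some regimes are no longer available. Hence $L_\tau^2+(1-U_\tau)^2$ increases on average by at least twice the variance of the shift. Learning a covariate cannot decrease it on average, and it never exceeds one.

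The use of a special function to prove a sharp martingale inequality follows Burkholder (1984). Martingales stopped according to their range also appear in Dubins et al. (2009).

Theorem 3 can refute parallel trends using differences in pre-treatment *levels* alone. Suppose, for example, that treatment probabilities lie in $[0.1,0.9]$ and the root mean square of $m(H_k,1)-m(H_k,0)$ is at least $0.25$ in every period. Then each period adds at least $0.005625$ to $B$, and additive parallel trends cannot hold for all regimes over 89 periods.

More generally, with $\pi_k=\pi(1\mid H_k)$, the Cauchy–Schwarz inequality and part (a) give

$$\Big[\sum_{k=1}^\tau E\{(A_k-\pi_k)Y_{k-1}\}\Big]^2\le\frac12\sum_{k=1}^\tau E\{\pi_k(1-\pi_k)\}.$$

This check involves no products of inverse probability weights.

## 6 Extensions

### 6.1 Unbounded outcomes

A limit on total confounding remains when outcomes are unbounded. On the additive scale, Lemma 1 and the recursions for $L_t$ and $U_t$ apply to any integrable outcomes, with the range conditions dropped. Let $D=\max_h\{U_\tau(h)-L_\tau(h)\}$. This is the largest conditional average effect of one regime relative to another on the final outcome.

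**Theorem 4** (Unbounded outcomes). *If outcomes are square integrable and additive parallel trends holds for all regimes, then*

$$\sqrt B\le\operatorname{sd}(Y_\tau)+D/2.$$

The proof is in Appendix E. If outcome variance stays bounded and confounding per period stays away from zero, the parallel trends g-formula must report effects that grow without bound.

### 6.2 An assumption that is never refuted

The proof of Theorem 2 applies to any positive slopes in (4), when (1) is assumed only for $a=g(h)$. The largest slope for which $T_{h,a}$ maps $[0,1]$ into itself is

$$\beta(h,a)=\min\left\{\frac{m(h,a')}{m(h,a)},\ \frac{1-m(h,a')}{1-m(h,a)}\right\}.$$

This map is the binary-outcome formula of Athey and Imbens (2006), with group and time interchanged. With this choice (5) always holds. Since $\beta\le1$, so does (6), by the last paragraph of Appendix C.

Recursion (2) then gives values for all dynamic regimes that are jointly realizable for every $P$. The price is that the two groups are no longer treated symmetrically. At a confounded decision, both $T_{h,0}$ and $T_{h,1}$ are contractions, so they cannot be inverse shifts on a common scale.

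## 7 Discussion

Parallel trends is attractive because it lets treatment groups differ in their outcome levels. When it is assumed for all dynamic regimes, this allowance is limited. The usual nonlinear links remove it at any decision followed by effects in two strata. The additive scale allows a fixed total, and the multiplicative scale allows a total that grows logarithmically. These limits matter most in long studies with frequent treatment changes.

Several qualifications apply. First, Theorems 1, 3 and 4 do not apply to an analysis of a single regime, which is the setting emphasized by Renson et al. (2023). Second, the contradiction in Theorem 1 is small when confounding and effects are small, so logit parallel trends may remain a useful approximation.

Third, outcomes and covariates may be logically related, as when death is absorbing or past outcomes serve as covariates. The necessary conditions and upper bounds then remain valid, but sufficiency may fail. Finally, we have considered finite-valued covariates, although the bounds do not depend on the number of values. Our results concern population distributions, and tests that account for sampling error remain to be developed.

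## Appendix A. Constructing potential outcomes

A *continuation* at a node of time $k$ is a joint distribution of the variables $Y_t(\overline a_t)$ and $W_{t+1}(\overline a_t)$, $t\ge k$, for the available treatment sequences extending that node. It determines the distribution of $Y_t(g)$ for each consistent $g$.

**Lemma 2** (Gluing). *$P$ is compatible with a set $\mathcal G$ of regimes if and only if, for each decision point $h$ at time $k$ and each $a$, there is a continuation at $(h,a)$ under which*

$$E\{Y_t(g)\}=T_{h,a}\{v_t^g(h,a)\}\tag{A1}$$

*for all $t\ge k$ and all $g\in\mathcal G$ consistent with $(h,a)$. The condition includes that the right side be defined.*

*Proof.* For necessity, take the conditional distribution given $(h,a')$ and apply Lemma 1 and (1).

For sufficiency, draw the observed data from $P$ and use them as the potential variables along the observed treatment sequence. Every other sequence first departs from it at a unique time $k$. Draw the variables for all sequences first departing at time $k$ from the given continuation at $(H_k,1-A_k)$.

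Backward induction now gives $E\{Y_t(g)\mid\nu\}=v_t^g(\nu)$. Indeed, the first two lines of (2) hold by SUTVA and iterated expectation, and the third holds by (A1). Thus (A1) is (1). ∎

Suppose $\ell$ maps onto the real line. Then the right side of (A1) always lies in $(0,1)$. For a single regime, use Bernoulli outcomes with these means, whatever the treatment. For all static regimes, choose a separate Bernoulli variable $Y_t(\overline a_t)$ for each $\overline a_t$. This proves the claims at the start of Section 4.

On the scales (3), put $\xi(h,a)=\ell\{m(h,a)\}-\ell\{m(h)\}$.

**Lemma 3** (A sufficient condition). *On a scale in (3), $P$ is compatible if*

$$\ell\{E(Y_t\mid h_t,a_t)\}-\sum_{j=k}^t\xi(h_j,a_j)+\xi(h_k,a_k')\in[\ell(0),\ell(1)]\tag{A2}$$

*for every path $(h_k,a_k),\dots,(h_t,a_t)$ starting at a decision point.*

*Proof.* Extend $\ell$ by its formula in (3). On this scale, $M_{h,a}$ is the shift by $-\xi(h,a)$, and $T_{h,a}$ is the shift by $\xi(h,a')-\xi(h,a)$. So (A2) says that

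$$T_{h_k,a_k}\circ M_{h_{k+1},a_{k+1}}\circ\cdots\circ M_{h_t,a_t}\{E(Y_t\mid h_t,a_t)\}\in[0,1].$$

Generate potential covariates from their observed transition probabilities. At the end of each path, generate a Bernoulli outcome with the displayed mean. Affine maps commute with averaging, so (A1) holds. ∎

## Appendix B. Proof of Theorem 1

Fix a fork $(h,a)$ at time $k$. Let $g_{ij}$, $i,j\in\{0,1\}$, be consistent with $(h,a)$, assign $i$ at $h_1$ and $j$ at $h_2$, and agree elsewhere. For every unit,

$$Y_{k+1}(g_{11})+Y_{k+1}(g_{00})=Y_{k+1}(g_{10})+Y_{k+1}(g_{01}).$$

By (2), $v_{k+1}^{g_{ij}}(h,a)=v+ie_1+je_2$, where $v=v_{k+1}^{g_{00}}(h,a)$ and

$$e_i=\Pr(h_i\mid h,a)\sum_{b=0}^1\pi(b\mid h_i)\Big(\ell^{-1}[\ell\{m(h_i,b)\}+\Delta_{i1}]-\ell^{-1}[\ell\{m(h_i,b)\}+\Delta_{i0}]\Big).$$

Thus $e_i=0$ exactly when $\mathrm{DID}(h_i)=0$.

Put $c=\ell\{m(h,a')\}-\ell\{m(h,a)\}$ and $T_c(y)=\ell^{-1}\{\ell(y)+c\}$. Taking expectations of the unit-level identity given $(h,a')$ and applying (1) gives

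$$T_c(v+e_1+e_2)-T_c(v+e_1)-T_c(v+e_2)+T_c(v)=0.\tag{B1}$$

With $f=(\ell^{-1})'$, we have

$$T_c'(y)=f\{\ell(y)+c\}/f\{\ell(y)\}.\tag{B2}$$

**Part (a).** If $c\ne0$, the hypothesis makes (B2) strictly monotone. Then $T_c$ is strictly convex or strictly concave, and (B1) forces $e_1e_2=0$.

**Part (b), necessity.** Take an interior compatible distribution with all cell probabilities positive. Hold the distribution of $(\overline W_\tau,\overline A_\tau)$ fixed. Perturb the conditional mean of $Y_{k+1}$ on each event $(h_i,1)$, and that of $Y_{k-1}$ on the event $(h,a')$, leaving all other conditional outcome means unchanged.

These three perturbations move $e_1$, $e_2$ and $c$ separately, continuously and strictly monotonically. They leave $v$ fixed. So (B1) holds on an open box of values $(e_1,e_2,c)$. Since $c$ varies in an open interval, the values of $T_c$ in (B1) lie in $(0,1)$.

Differentiating in $e_1$ and $e_2$ gives $T_c''(v+e_1+e_2)=0$. By (B2), $(\log f)'(z+c)=(\log f)'(z)$ on an open set of pairs $(z,c)$. Hence $(\log f)'$ is constant on an interval, and by analyticity it is constant everywhere.

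It follows that $\ell^{-1}$ is affine or has the form $p+Ce^{\kappa z}$. In the second case $p\notin(0,1)$, because $\ell^{-1}$ takes every value in $(0,1)$. This gives (3), after relabeling if $p\ge1$.

**Part (b), sufficiency.** Let the outcomes be fair coins independent of everything else. Then the left side of (A2) is always $\ell(1/2)$. There are finitely many paths, so (A2) holds throughout a neighborhood of this distribution. ∎

## Appendix C. Proof of Theorem 2

It is convenient to allow a continuation to be a measure of any total mass $q\ge0$.

**Lemma 4** (Realization). *Let $\nu$ be a node at time $k$, let $\lambda>0$, and let $c_k,\dots,c_\tau$ be real. There is a continuation $\mu$ at $\nu$, of mass $q$, satisfying*

$$\int Y_t(g)\,d\mu=c_t+\lambda v_t^g(\nu)\quad\text{for all }t\ge k\text{ and all consistent }g\tag{C1}$$

*if and only if*

$$\lambda S(\nu)\le q,\qquad-\lambda L_t(\nu)\le c_t\le q-\lambda U_t(\nu)\quad(t\ge k).\tag{C2}$$

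*Its outcomes can be taken to be binary.*

*Proof.* We use backward induction over nodes.

*Nodes $(h,a)$.* For $t=k$, (C1) requires $0\le c_k+\lambda E(Y_k\mid h,a)\le q$. When this holds, an independent Bernoulli variable supplies the required outcome. This settles the case $k=\tau$.

For $k<\tau$, let $h_j$ be the successor histories, with observed conditional probabilities $p_j$. Splitting $\mu$ by the next covariate gives continuations $\mu_j$ at $h_j$ whose masses $q_j$ sum to $q$. Conversely, any such continuations can be combined.

The portions of $g$ starting at different $h_j$ vary independently. Hence, for $t>k$, (C1) holds exactly when there are constants $c_{tj}$ with $\sum_jc_{tj}=c_t$ and

$$\int Y_t(g)\,d\mu_j=c_{tj}+\lambda p_jv_t^g(h_j)\quad\text{for all }j\text{ and }g.$$

By the induction hypothesis, such $\mu_j$ exist exactly when

$$q_j\ge\lambda p_jS(h_j),\qquad c_{tj}\in\big[-\lambda p_jL_t(h_j),\ q_j-\lambda p_jU_t(h_j)\big].$$

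Summing over $j$ gives (C2).

Conversely, assume (C2) and choose $q_j\ge\lambda p_jS(h_j)$ with sum $q$. Each interval above is nonempty, because $S(h_j)\ge U_t(h_j)-L_t(h_j)$. The intervals add up to $[-\lambda L_t(h,a),\,q-\lambda U_t(h,a)]$, which contains $c_t$. So the constants $c_{tj}$ can be chosen.

*Nodes $h$.* Different treatments at $h$ index disjoint sets of potential variables, and measures of equal mass can be coupled. So (C1) is solvable exactly when it is solvable at each $(h,a)$, with $\lambda$ replaced by $\lambda\gamma(h,a)$ and $c_t$ by $c_t+\lambda M_{h,a}(0)$. By the preceding case, this is equivalent to

$$\lambda\gamma(h,a)S(h,a)\le q\ \text{ for each }a,\qquad 0\le c_t+\lambda v_t^g(h)\le q\ \text{ for all }t,g.$$

The second condition is the second part of (C2), and it implies $\lambda\{U_t(h)-L_t(h)\}\le q$. By the definition of $S(h)$, the two conditions together are equivalent to (C2). ∎

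Apply Lemma 4 at $(h,a)$ with $q=1$, $\lambda=\beta(h,a)$ and $c_t=T_{h,a}(0)$. Then (C1) is (A1), and (C2) is (5)–(6). Lemma 2 gives the first assertion of the theorem.

For a single regime, (A1) is solvable exactly when its right sides lie in $[0,1]$. This gives the second assertion.

Finally, suppose (5) holds and every $\beta\le1$. Backward induction in (2) places every $v_t^g$ in $[0,1]$. Every $\gamma$ is at most one, so another backward induction gives $S\le1$. Thus (6) holds. ∎

## Appendix D. Proof of Theorem 3

On the scales (3), equation (1) implies

$$\ell[E\{Y_t(g)\mid h,a\}]=\ell\{v_t^g(h)\}+\xi(h,a)\tag{D1}$$

for every $g$ consistent with $h$ and every available $a$, whether or not $a=g(h)$. For example, on a logarithmic scale the ratio $[E\{Y_t(g)\mid h,a\}+\delta]/\{m(h,a)+\delta\}$ does not depend on $a$. It therefore equals $\{v_t^g(h)+\delta\}/\{m(h)+\delta\}$.

Let $F(z)=z^2/2$ on the additive scale, and $F(z)=e^z-1-z$ on the logarithmic scales. In both cases $F(0)=0$, and $F$ decreases to the left of zero and increases to the right. Write $\xi=\xi(h,A_k)$. We have $E(\xi\mid h)=0$ in the first case and $E(e^\xi\mid h)=1$ in the second. Therefore

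$$E\{F(z+\xi)\mid h\}=F(z)+d(h),\qquad d(h)=E\{F(\xi)\mid h\}.\tag{D2}$$

For $x>0$, define

$$\theta(x)=\frac{F(-x)}{F(x)+F(-x)},\qquad J(x)=\theta(x)F(x)=\{1-\theta(x)\}F(-x).$$

### D.1 Upper bounds in (a) and (b)

Let $\kappa=1$ in (a) and $\kappa=(1+\delta)^2$ in (b). Then

$$\operatorname{Var}\{m(h,A_k)\mid h\}\le2\kappa\,d(h).\tag{D3}$$

In (a) this is an equality. In (b) it is Jensen's inequality for $\log z+z^2/(2\kappa)$, which is concave on $(0,1+\delta]$.

Put $\Lambda=\ell(1)-\ell(0)$, $\theta=\theta(\Lambda)$ and

$$\Psi(L,U)=\theta F\{\ell(L)-\ell(0)\}+(1-\theta)F\{\ell(U)-\ell(1)\}.$$

On $[0,1]^2$, this function is nonnegative, convex, increasing in $L$ and decreasing in $U$. At the vertices of the triangle $0\le L\le U\le1$, its values are $J(\Lambda)$, $J(\Lambda)$ and $0$. Hence $\Psi\le J(\Lambda)$ on that triangle. Write $\Psi_\nu=\Psi\{L_\tau(\nu),U_\tau(\nu)\}$.

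Fix $(h,a)$. Let $L^*,U^*\in[0,1]$ be the minimum and maximum of $E\{Y_\tau(g)\mid h,a\}$ over all $g$ consistent with $h$. Restricting to $g(h)=a$ shrinks this range, so $\Psi_{(h,a)}\ge\Psi(L^*,U^*)$. By (D1),

$$\ell(L^*)=\ell\{L_\tau(h)\}+\xi(h,a),\qquad\ell(U^*)=\ell\{U_\tau(h)\}+\xi(h,a).$$

Averaging over $a$ and using (D2) gives

$$E\{\Psi_{(h,A_k)}\mid h\}\ge\Psi_h+d(h).$$

For $k<\tau$, convexity gives $E(\Psi_{H_{k+1}}\mid h,a)\ge\Psi_{(h,a)}$. Telescoping yields $\sum_kE\{d(H_k)\}\le J(\Lambda)$, and so $B\le2\kappa J(\Lambda)$ by (D3).

In (a), $J(1)=1/4$. In (b), $F(\Lambda)=1/\delta-\Lambda$ and $F(-\Lambda)=\Lambda-1/(1+\delta)$, so $J(\Lambda)=(1-\delta\Lambda)\{(1+\delta)\Lambda-1\}$.

### D.2 Upper bound in (c)

For nodes at time $k$, set

$$Z(h)=m(h)+\sum_{t=k}^{\tau-1}U_t(h),\qquad Z(h,a)=\sum_{t=k}^{\tau-1}U_t(h,a).$$

Then $Z(H_1)\le\tau$, and $E\{Z(H_{k+1})\mid h,a\}=Z(h,a)$ for $k<\tau$. By (D1), $U_t(h,a)\le U_t(h)m(h,a)/m(h)$. Hence $Z(h,a)\le\lambda m(h,a)$, where $\lambda=Z(h)/m(h)\ge1$.

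Let $\Phi(z)=2z-z^2/2$ for $0\le z\le1$, and $\Phi(z)=3/2+\log z$ for $z\ge1$. This function is nonnegative, increasing, concave and twice continuously differentiable. For $0<y\le1$, the second derivative of $y\mapsto\Phi(\lambda y)$ is $-\lambda^2$ or $-1/y^2$, and so is at most $-1$. Thus $\Phi(\lambda y)+y^2/2$ is concave there, and Jensen's inequality gives

$$E[\Phi\{Z(h,A_k)\}\mid h]\le\Phi\{Z(h)\}-\tfrac12\operatorname{Var}\{m(h,A_k)\mid h\}.$$

Concavity also gives $E[\Phi\{Z(H_{k+1})\}\mid h,a]\le\Phi\{Z(h,a)\}$. Telescoping yields $B\le2\Phi(\tau)=2\log\tau+3$.

### D.3 Sharpness

*Construction.* Fix $0<y_-<y_+<1$ and put $\Lambda'=\ell(y_+)-\ell(y_-)$. For small $\eta>0$, define

$$\zeta(a)=\ell\{y_++\eta(2a-1)\}-\ell(y_+),\qquad z=\max_a|\zeta(a)|.$$

Take $\eta$ small enough that $[\ell(y_-)-z,\ \ell(y_+)+2z]$ lies in $(\ell(0),\ell(1))$. Put $y^*=\ell^{-1}\{\ell(y_+)+z\}$, and choose $0<\epsilon\le\min(y_-,1-y^*)$.

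For $k\ge1$, let the $A_k$ be fair coins and the $W_k$ be Bernoulli$(\epsilon)$, all independent. Let $W_0$ be constant and set $C_0=0$. Call time $k$ *active* if $W_k=1$ and the range of $C_0,\dots,C_{k-1}$ is less than $\Lambda'$. Set $C_k=C_{k-1}+\zeta(A_k)$ at active times, and $C_k=C_{k-1}$ otherwise. The range of $C$ never exceeds $\Lambda'+z$, so

$$\rho_t=\ell^{-1}\Big\{\ell(y_-)+C_t-\min_{j\le t}C_j\Big\}\in[y_-,y^*].$$

Given all treatments and covariates, let the outcomes be independent Bernoulli variables. Give $Y_\tau$ mean $\rho_\tau$, and give $Y_{k-1}$ mean

$$\begin{cases}y_++\eta(2A_k-1)&\text{if }k\text{ is active},\\ y_+&\text{if }W_k=1\text{ and }k\text{ is not active},\\ (\rho_{k-1}-\epsilon y_+)/(1-\epsilon)&\text{if }W_k=0.\end{cases}$$

The choices of $\eta$ and $\epsilon$ place these means in $(0,1)$.

*Compatibility.* We have $E(Y_t\mid H_t,A_t)=\rho_t$ and $\xi(H_k,A_k)=C_k-C_{k-1}$. The left side of (A2) is therefore

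$$\ell(y_-)+C_{k-1}-\min_{j\le t}C_j+\xi(h_k,a_k'),$$

which lies in $[\ell(y_-)-z,\ \ell(y_+)+2z]$. By Lemma 3, the distribution is compatible.

*Size of $B$.* Let $N$ be the number of active times, so that $B=\eta^2E(N)$. Put $d=[F\{\zeta(0)\}+F\{\zeta(1)\}]/2$ and

$$X_k=\theta(\Lambda')F\Big(C_k-\min_{j\le k}C_j\Big)+\{1-\theta(\Lambda')\}F\Big(C_k-\max_{j\le k}C_j\Big).$$

At an active time, each argument of $F$ is shifted by $\zeta(A_k)$ and then possibly replaced by zero. The replacement cannot increase $F$. Thus (D2) gives $E(X_\tau)\le d\,E(N)$.

When its range first reaches $\Lambda'$, the process $C$ is at its running maximum or minimum, and it then stops. On the event $R$ that this happens by time $\tau$, we have $X_\tau\ge J(\Lambda')$. Consequently,

$$B\ge(\eta^2/d)\,J(\Lambda')\Pr(R).\tag{D4}$$

On the additive scale, $\eta^2/d=2$. On a logarithmic scale, $d=-\tfrac12\log\{1-\eta^2/(y_++\delta)^2\}$, so $\eta^2/d\to2(y_++\delta)^2$ as $\eta\to0$.

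For (a) and (b), first let $\tau\to\infty$. Then $\Pr(R)\to1$, because a nondegenerate random walk has unbounded range. Next let $\eta\to0$, and finally let $y_-\to0$ and $y_+\to1$. The right side of (D4) tends to $2\kappa J(\Lambda)$.

For (c), fix $y_+$ and $\eta$, and take $y_-=\epsilon=(\log\tau)^2/\tau$. This is allowed for large $\tau$, because $\ell(0)=-\infty$. Then $J(\Lambda')\sim\Lambda'\sim\log\tau$.

With probability tending to one, at least $(\log\tau)^2/2$ of the $W_k$ equal one. The steps $\zeta(A_k)$ have mean $-d<0$. By the law of large numbers, the sum of that many steps is below $-\Lambda'$ with probability tending to one. So $\Pr(R)\to1$, and $\liminf_{\tau\to\infty} B/\log\tau\ge\eta^2/d$. Letting $\eta\to0$ and then $y_+\to1$ gives the constant 2. ∎

## Appendix E. Proof of Theorem 4

At each node $\nu$, put

$$e(\nu)=E(Y_\tau\mid\nu),\qquad x(\nu)=e(\nu)-L_\tau(\nu),\qquad y(\nu)=U_\tau(\nu)-e(\nu).$$

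Let $r(h,a)=e(h,a)-e(h)-\xi(h,a)$, which has mean zero given $h$. The recursions give $L_\tau(h,a)\ge L_\tau(h)+\xi(h,a)$ and $U_\tau(h,a)\le U_\tau(h)+\xi(h,a)$. Therefore

$$x(h,a)\le x(h)+r(h,a),\qquad y(h,a)\le y(h)-r(h,a).\tag{E1}$$

Both $x$ and $y$ vanish at the nodes $(h,a)$ of time $\tau$. At earlier nodes $(h,a)$, they are the averages of their values at the successors. Averaging (E1) and inducting backward shows that $x,y\ge0$ everywhere.

Let $\Theta=xy/(x+y)$, with $\Theta=0$ at the origin. On the nonnegative quadrant this function is concave and nondecreasing in each argument. At every history, $0\le\Theta\le(x+y)/4\le D/4$.

If $x(h)+y(h)>0$, then (E1) gives

$$E\{\Theta(h,A_k)\mid h\}\le\Theta(h)-\frac{E(r^2\mid h)}{x(h)+y(h)}.$$

If $x(h)+y(h)=0$, then (E1) forces $r=0$ and $\Theta(h,a)=0$. In either case,

$$E(r^2\mid h)\le D\big[\Theta(h)-E\{\Theta(h,A_k)\mid h\}\big].$$

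By concavity, the mean of $\Theta$ cannot increase when a covariate is revealed. Telescoping gives $\sum_kE\{r(H_k,A_k)^2\}\le D^2/4$.

Orthogonality of martingale increments gives $\sum_kE[\{e(H_k,A_k)-e(H_k)\}^2]\le\operatorname{Var}(Y_\tau)$. Since $B=\sum_kE\{\xi(H_k,A_k)^2\}$, Minkowski's inequality completes the proof. ∎
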